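# MINIMAX POSTERIOR CONTRACTION FOR A SUBDIFFUSION EQUATION WITH UNKNOWN COMPLETELY MONOTONE MEMORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian recovery of the potential in a subdiffusion equation on a $d$-dimensional domain from $N$ noisy point values of a bounded positive solution. The time derivative need not be known: its memory kernel may be any completely monotone function obeying a fixed integral bound. For an $\alpha$-smooth potential with $\alpha>\max\{d+1,5/2\}$, and a rescaled Gaussian prior matched to $\alpha$, the posterior contracts in $L^2$ at the rate $N^{-\alpha/(2\alpha+4+d)}$. No estimator improves this rate, even when the kernel is known. For an unknown kernel we impose an identifiability condition. It holds for generic boundary data, and also for time-independent data and nonconstant kernels, and an example shows that it cannot be dropped. The proof rests on a Lipschitz stability estimate, derived from a convolution identity in which the kernel cancels.

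**Contents.** 1. Introduction. 2. Measurement model and theorems. 3. Well-posedness of the IBVP. 4. Estimates on forward and inverse problems. 5. Proof of theorems. 6. Conclusions. References.

## 1. Introduction

This paper concerns the frequentist behavior of the posterior distribution of the potential in a subdiffusion equation. Kow and Wang [KW25] treated a fractional derivative of known order $\theta\in(\frac45,1)$ in dimensions $d=2,3$. For $\alpha$-smooth potentials and rescaled Gaussian priors they obtained the contraction rate $N^{-\frac{\alpha+1}{3(2\alpha+2+d)}}$, whose exponent stays below $1/6$. They also proved the minimax lower bound $N^{-\frac{\alpha}{2\alpha+2+d}}$ and left the gap open. We show that the optimal rate is $N^{-\frac{\alpha}{2\alpha+4+d}}$, and that a rescaled Gaussian prior attains it, without logarithmic loss, for every order and in every dimension.

Our main point is that the time derivative does not have to be known at all. In applications the order is rarely given, and the power law is only one of many possible memory laws. We put a nonparametric prior on the memory kernel and prove that, under an explicit identifiability condition, the optimal rate for the potential is unchanged. The same prior serves for fractional, multi-term, distributed-order and tempered derivatives, and for the heat equation.

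### 1.1. Mathematical setup

Let $\mathcal O\subset\mathbb R^d$, $d\ge1$, be a bounded connected open set with smooth boundary. Fix $T>0$ and $M_0>1$, and put $\mathcal O_T=(0,T)\times\mathcal O$ and $(\partial\mathcal O)_T=(0,T)\times\partial\mathcal O$. For a potential $0\le f(x)\le M_0$ we consider the initial-boundary value problem (IBVP)

$$
\partial_tK(u-u_0)-\Delta u+fu=h\ \text{ in }\mathcal O_T,\qquad u=g\ \text{ on }(\partial\mathcal O)_T, \tag{1.1}
$$

where $K$ is a convolution in time and $u_0,g,h$ are given. The equation of [KW25] corresponds to $K=J^{1-\theta}$, where $J^\gamma$ is the Riemann–Liouville integral of order $\gamma$.

When $K$ is known and $u>0$, one can solve (1.1) for $f$. When $K$ is unknown, we use the fact that the same convolution acts at every point of space. Since convolutions commute, (1.1) formally gives

$$
(h+\Delta u-fu)(\cdot,x)*(u-u_0)(\cdot,y)=(h+\Delta u-fu)(\cdot,y)*(u-u_0)(\cdot,x) \tag{1.2}
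$$

for all $x,y\in\mathcal O$. This is a linear equation for $f$ which does not contain $K$. We reduce it to a Fredholm equation of the second kind. The outcome is Proposition 4.4, a Lipschitz estimate for $f$ that is uniform over all competing kernels.

### 1.2. Notations

We write $(y_1*y_2)(t)=\int_0^ty_1(t-\tau)y_2(\tau)\,d\tau$, and $\hat y$ for the Laplace transform in time. The symbols $\lesssim$ and $\simeq$ denote one-sided and two-sided bounds up to constants. We shall use Titchmarsh's theorem [Tit26]: if $y_1,y_2\in L^1(0,T)$ and $y_1*y_2=0$ on $(0,T)$, then $y_i=0$ a.e. on $(0,t_i)$ for some $t_1,t_2\in[0,T]$ with $t_1+t_2\ge T$.

Let $V=H^2(\mathcal O)\cap H^1_0(\mathcal O)$, with dual $V^*\supset L^2(\mathcal O)$. Let $A_f=-\Delta+f$ with the Dirichlet condition. Then $\|q\|_{V^*}\simeq\|A_0^{-1}q\|_{L^2}$. Sobolev interpolation applied to $A_0^{-1}q$, together with elliptic regularity, gives

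$$
\|q\|_{L^2}\lesssim\|q\|_{V^*}^{\frac{\alpha}{\alpha+2}}\|q\|_{H^\alpha}^{\frac{2}{\alpha+2}}. \tag{1.3}
$$

Put $p=2$ if $d\le3$ and $p=d$ if $d\ge4$, and let $X=W^{2,p}(\mathcal O)$. The embedding $X\subset C(\overline{\mathcal O})$ is compact. By the Hölder and Sobolev inequalities, composition with a smooth function preserves bounded subsets of $X$, and

$$
\|a\psi\|_V\lesssim\|a\|_X\|\psi\|_V,\qquad \|aq\|_{V^*}\lesssim\|a\|_X\|q\|_{V^*}. \tag{1.4}
$$

Finally, $\mathcal F=\{f\in C^1(\overline{\mathcal O}):0\le f\le M_0\}$ carries the supremum distance.

**Organization of the paper.** Section 2 describes the model and states the results. Section 3 solves the IBVP with bounds that are uniform in the kernel. Section 4 contains the stability estimate and the counterexample. The statistical theorems are proved in Section 5, and Section 6 lists what remains open.

## 2. Measurement model and theorems

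### 2.1. Derivatives with completely monotone memory

Fix $M_1\ge1$. Let $\mathcal M$ be the set of nonnegative Borel measures on $[0,1]$ of mass at most $M_1$. We call its elements *memory laws*. For $\nu\in\mathcal M$ define

$$
k_\nu(t)=\int_{(0,1]}\frac1r\,e^{-\frac{1-r}{r}t}\,\nu(dr),\qquad K_\nu y=\nu(\{0\})\,y+k_\nu*y .
$$

By Bernstein's theorem, these are exactly the operators $y\mapsto by+k*y$ with $b\ge0$, $k$ completely monotone, and $b+\int_0^\infty e^{-t}k(t)\,dt\le M_1$. See [Koc11] for the associated calculus. Their norms on $L^2(0,T)$ are at most $e^TM_1$.

The Laplace symbol of $K_\nu$ is $\phi_\nu(\lambda)/\lambda$, where

$$
\phi_\nu(\lambda)=\int_{[0,1]}\frac{\lambda}{1-r+r\lambda}\,\nu(dr),\qquad\lambda\in\mathbb C\setminus(-\infty,0].
$$

The integrand equals $(r+(1-r)/\lambda)^{-1}$. Hence

$$
\phi_\nu(\lambda)\text{ lies in the closed convex cone spanned by }1\text{ and }\lambda,\qquad |\phi_\nu(\lambda)|\le M_1|\lambda|\ \text{ if }\operatorname{Re}\lambda\ge1. \tag{2.1}
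$$

We equip $\mathcal M$ with the distance

$$
\varrho(\nu,\nu')=\sup_{\operatorname{Re}\lambda=1}\frac{|\phi_\nu(\lambda)-\phi_{\nu'}(\lambda)|}{|\lambda|^2}=\sup_{\xi\in\mathbb R}\Big|\int e_\xi\,d(\nu-\nu')\Big|,\qquad e_\xi(r)=\frac1{(1+i\xi)(1+i\xi r)}. \tag{2.2}
$$

This is a metric, because the Taylor coefficients of $\phi_\nu(\lambda)/\lambda$ at $\lambda=1$ are, up to sign, the moments of $\nu$. Each $e_\xi$ is bounded by $1$ and is $1$-Lipschitz. So weak convergence implies $\varrho$-convergence, and $(\mathcal M,\varrho)$ is compact.

**Example 2.1.** For $0<\theta<1$, let $\nu_\theta$ be the $\mathrm{Beta}(1-\theta,\theta)$ distribution. Then $\phi_{\nu_\theta}(\lambda)=\lambda^\theta$ and $K_{\nu_\theta}=J^{1-\theta}$. Mixtures of the $\nu_\theta$ give multi-term and distributed-order derivatives. The unit mass at $0$ gives the heat equation.

### 2.2. Precise formulation of the IBVP

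A solution of (1.1) with $K=K_\nu$ is a function $u\in L^2(0,T;H^2(\mathcal O))$ such that

$$
K_\nu(u-u_0)+1*(-\Delta u+fu-h)=0\ \text{ in }\mathcal O_T,\qquad u=g\ \text{ on }(\partial\mathcal O)_T. \tag{2.3}
$$

Under (D1) and (D2) below, Lemma 3.1 gives a unique solution $u_{f,\nu}$ for every $(f,\nu)\in\mathcal F\times\mathcal M$.

**Assumption 2.2** (data).

- **(D1)** The functions $u_0\in C^\infty(\overline{\mathcal O})$ and $g\in C^\infty([0,T]\times\partial\mathcal O)$ are strictly positive, and $g(0,\cdot)=u_0$ on $\partial\mathcal O$.
- **(D2)** The source $h\in L^2(0,T;L^p(\mathcal O))$, extended by zero, satisfies $\int_{\mathbb R}(1+\xi^2)^s\|\hat h(1+i\xi)\|_{L^p}^2\,d\xi<\infty$ for some $s\in(0,\frac12)$.
- **(D3)** $\mathcal M_0$ is a closed subset of $\mathcal M$, and there are constants $c_*,c^*>0$ with $c_*\le u_{f,\nu}\le c^*$ a.e. for all $(f,\nu)\in\mathcal F\times\mathcal M_0$.

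**Remark 2.3.** Condition (D2) holds if $h\in W^{1,1}(0,T;L^p)$, or if $d\le3$ and $h\in H^s(0,T;L^2)$. If in addition $h$ is bounded and nonnegative, then (D3) holds with $\mathcal M_0=\mathcal M$ by Lemma 3.3. Thus any nonnegative $h\in C^1(\overline{\mathcal O_T})$, including $h=0$, is admissible for all memory laws at once.

The hypotheses of [KW25, Theorem 2.6] also imply Assumption 2.2, with $s=\theta/2$ and $\mathcal M_0=\{\nu_\theta\}$. Indeed, the solution there satisfies (2.3) by [KW25, Remark 3.2], and the two bounds in (D3) are [KW25, (3.4) and (3.12)].

### 2.3. The statistical model

Let $\Phi:\mathbb R\to(0,M_0)$ be a smooth link function with $\Phi(0)=1$, $\Phi'>0$ and bounded derivatives of all orders. Put $\mathcal G(F,\nu)=u_{\Phi\circ F,\nu}$. For a known $\sigma>0$ we observe

$$
Y_i=\mathcal G(F,\nu)(Z_i)+\sigma W_i,\qquad i=1,\dots,N. \tag{2.4}
$$

Here the $Z_i$ are uniform on $\mathcal O_T$, the $W_i$ are standard normal, and all these variables are independent. We write $D_N=(Y_i,Z_i)_{i\le N}$ and denote its law by $\mathbb P^N_{F,\nu}$.

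To define point values, we use the version $u(t,x)=\limsup_{j\to\infty}j\,(U(t,x)-U(t-1/j,x))$, where $U=1*u$. By Lemmas 3.1 and 3.2, it is jointly measurable in $(f,\nu,t,x)$.

Given a prior $\Pi_N$ for $(F,\nu)$, the posterior is

$$
d\Pi_N(F,\nu\,|\,D_N)\propto e^{\ell_N(F,\nu)}\,d\Pi_N(F,\nu),\qquad \ell_N(F,\nu)=-\frac1{2\sigma^2}\sum_{i=1}^N\big(Y_i-\mathcal G(F,\nu)(Z_i)\big)^2 .
$$

### 2.4. Main results

The data are generated by a ground truth $(F_0,\nu_0)$ with $\nu_0\in\mathcal M_0$. We write $f_0=\Phi\circ F_0$ and $\mathbb P_0^N=\mathbb P^N_{F_0,\nu_0}$.

#### 2.4.1. Rescaled Gaussian priors

**Assumption 2.4.** Let $\beta>1+d/2$, $\beta\ge2$ and $\alpha>\beta+d/2$. The base prior $\Pi'$ is a centered Gaussian Borel measure on $H^\beta(\mathcal O)$ whose reproducing kernel Hilbert space $\mathcal H$ embeds continuously into $H^\alpha(\mathcal O)$.

For $d\ge2$ this includes every prior in [KW25, Assumption 2.4]. One example is the Whittle–Matérn process, for which $\mathcal H=H^\alpha(\mathcal O)$. Another is its product with a cut-off function in $C_c^\infty(\mathcal O)$; see [GN20, Example 25].

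**Assumption 2.5.** $\Lambda$ is a Borel probability measure on $\mathcal M_0$ such that

$$
\Lambda(\nu:\varrho(\nu,\nu_0)\le\epsilon)\ge\exp\big(-C_\Lambda\log^3(1/\epsilon)\big)\qquad\text{for }0<\epsilon<\tfrac12 . \tag{2.5}
$$

**Example 2.6.** In (b) and (c) we take $\mathcal M_0=\mathcal M$.

(a) *Known law.* Let $\Lambda$ be the point mass at $\nu_0$.

(b) *Unknown order.* Let $\nu_0=\nu_{\theta_0}$ with $\theta_0\in(0,1)$. Let $\Lambda$ be the law of $\nu_\theta$, where $\theta$ has a positive continuous density on $(0,1)$. Then (2.5) holds, because $\varrho(\nu_\theta,\nu_{\theta_0})\lesssim|\theta-\theta_0|$.

(c) *Unknown law.* Draw $\ell\in\{1,2,\dots\}$ with probability $2^{-\ell}$. Given $\ell$, draw independently $r_1,\dots,r_\ell$ uniformly from $[0,1]$, and $(w_j)$ uniformly from the simplex $\{w_j\ge0,\ \sum_jw_j\le M_1\}$. Let $\Lambda$ be the law of the measure with mass $w_j$ at $r_j$. The kernel is then a random finite sum of exponentials. By Lemma 5.1, (2.5) holds for *every* $\nu_0\in\mathcal M$, with one constant $C_\Lambda$.

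For $\kappa\in[0,2]$, let $\Pi_N^F$ be the law of $N^{-\frac{d}{4\alpha+4\kappa+2d}}F'$, where $F'\sim\Pi'$. Set

$$
\Pi_N=\Pi_N^F\otimes\Lambda,\qquad\delta_N=N^{-\frac{\alpha+\kappa}{2\alpha+2\kappa+d}},\qquad\varepsilon_N=\delta_N^{\frac{\alpha}{\alpha+2}} . \tag{2.6}
$$

The best choice is $\kappa=2$. The choice $\kappa=1$ gives the scaling of [KW25].

**Assumption 2.7** (identifiability). At least one of the following holds.

- **(I0)** The law is known, that is, $\Lambda$ is the point mass at $\nu_0$.
- **(I1)** The functions $\partial_t\log g(0,\cdot)$ and $\partial_t^2\log g(0,\cdot)$ are linearly independent on $\partial\mathcal O$.
- **(I2)** The function $g$ is not constant in time, and all elements of $\mathcal H$ vanish outside a fixed compact set $S\subset\mathcal O$.
- **(I3)** Both $g$ and $h$ are constant in time, and $\nu_0([0,1))>0$.

Condition (I1) holds for an open dense set of the boundary data allowed by (D1). The restriction on $\nu_0$ in (I3) only excludes a constant kernel with no atom at $0$, for which (1.1) contains no time derivative.

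**Theorem 2.8.** *Let $d\ge1$. Suppose that Assumptions 2.2, 2.4, 2.5 and 2.7 hold and that $F_0\in\mathcal H$. Let $\Pi_N$ be the prior (2.6). For every $D>0$ there is $L>0$ such that*

$$
\mathbb P^N_0\Big(\Pi_N\big(\|\Phi\circ F-f_0\|_{L^2(\mathcal O)}>L\varepsilon_N\,\big|\,D_N\big)>e^{-DN\delta_N^2}\Big)\to0\qquad\text{as }N\to\infty .
$$

*In particular, for $\kappa=2$ the contraction rate is*

$$
\varepsilon_N=N^{-\frac{\alpha}{2\alpha+4+d}} .
$$

*In the cases (I0), (I1) and (I2), for each $R>0$, both $L$ and the convergence are uniform over $\|F_0\|_{\mathcal H}\le R$ and over all $\nu_0\in\mathcal M_0$ that satisfy (2.5) with a given $C_\Lambda$.*

**Remark 2.9.** The case (I0) with $\kappa=1$ contains the setting of [KW25, Theorem 2.6], whose proof also uses $F_0\in\mathcal H$. For that same posterior, the rate improves from $\delta_N^{1/3}$ to $\delta_N^{\alpha/(\alpha+2)}$, and $\alpha/(\alpha+2)>3/5$ there. For the data in the first paragraph of Remark 2.3, the restrictions $\theta>4/5$ and $d\in\{2,3\}$ disappear as well.

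The posterior mean $\overline F_N=\mathbb E^{\Pi_N}(F\,|\,D_N)$ converges at the same rate.

**Theorem 2.10.** *Under the hypotheses of Theorem 2.8, and with the same uniformity, there is $C>0$ such that*

$$
\mathbb P_0^N\big(\|\overline F_N-F_0\|_{L^2}+\|\Phi\circ\overline F_N-f_0\|_{L^2}>C\varepsilon_N\big)\to0 .
$$

#### 2.4.2. The memory law

The posterior also finds the memory law, unless the solution is stationary.

**Theorem 2.11.** *In addition to the hypotheses of Theorem 2.8, suppose that $u_{f_0,\nu_0}\not\equiv u_0$. Then, for every $\epsilon>0$, $\Pi_N(\varrho(\nu,\nu_0)>\epsilon\,|\,D_N)\to0$ in $\mathbb P_0^N$-probability. In the setting of Example 2.6(b), there is $L>0$ such that $\Pi_N(|\theta-\theta_0|>L\delta_N\,|\,D_N)\to0$ in $\mathbb P_0^N$-probability.*

For a cut-off prior and $\nu_0([0,1))>0$, conditions (I2) and (I3) leave out only one situation: $g$ is constant in time and $h$ is not. In that situation the potential can fail to be identifiable, even when only the order is unknown.

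**Proposition 2.12.** *Let $u_0=g=1$ and $0<\theta_1<\theta_2<1$. There are a positive source $h\in W^{1,1}(0,T;C(\overline{\mathcal O}))$ and a nonzero $F\in C_c^\infty(\mathcal O)$ such that $\mathcal G(0,\nu_{\theta_1})=\mathcal G(F,\nu_{\theta_2})$.*

#### 2.4.3. A lower bound on the contraction rate

**Theorem 2.13.** *Suppose that (D1) and (D2) hold, and let $\alpha$ be as in Assumption 2.4. Fix $\nu_0\in\mathcal M$, a ball $B\subset\mathcal O$ and $R>0$. Let $\Theta=\{F\in C_c^\infty(B):\|F\|_{H^\alpha}+\|F\|_{C^\alpha}\le R\}$. There is $c>0$ such that*

$$
\liminf_{N\to\infty}\ \inf_{\hat f_N}\ \sup_{F\in\Theta}\ \mathbb P^N_{F,\nu_0}\Big(\|\hat f_N-\Phi\circ F\|_{L^2}\ge cN^{-\frac{\alpha}{2\alpha+4+d}}\Big)\ge\frac12 .
$$

*The infimum runs over all estimators, which may depend on $\nu_0$.*

For the Whittle–Matérn prior, without cut-off or with a cut-off equal to $1$ on $B$, the set $\Theta$ lies in a ball of $\mathcal H$. So for $\kappa=2$, the uniform statements in Theorems 2.8 and 2.10 are minimax optimal. Under (I1) or (I2), the prior of Example 2.6(c) achieves this simultaneously for all $\nu_0\in\mathcal M$.

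### 2.5. Related results and remarks

The closest work is [KW25], which builds on [MNP21, GN20, Kek22]. Other contraction results for subdiffusion concern a potential observed through terminal data [ZJW25] and an initial state [LZJ26].

For local equations with a known operator, the exponent $\alpha/(2\alpha+4+d)$ is familiar. For the Schrödinger equation it has been reached, in some cases up to logarithms, with bounded wavelet priors [Nic20], with truncated Gaussian series [Nic23], and with priors placed on the Laplacian of the solution [KSV24]. Giordano and Szabó [GS26] obtain it adaptively, up to logarithms, using truncated series and Lipschitz stability in a weak norm.

Less is known when the operator itself is uncertain. Trabs [Tra18] treats linear problems with additional observations of the operator. Magra, van der Meulen and van der Vaart [MMV26] consider the heat equation on a torus with an unknown potential and one unknown scalar, the diffusivity. They prove a Bernstein–von Mises theorem for that scalar. For the potential they obtain the rate $\delta_N^{\beta/(\beta+2)}$ with $\kappa=2$ and $\beta<\alpha-d/2$, which is polynomially slower than $\varepsilon_N$. For deterministic identification of orders, kernels and coefficients, see [KLLY19, Jan24]. We know of no earlier minimax result for a potential in the presence of an unknown memory kernel.

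Several tools below are borrowed. Identity (1.2) is a PDE version of the cross relation used in blind channel identification [XLTK95]. The moment matching in Lemma 5.1 follows an idea of [GV01]. The testing argument comes from [GGV00], and the treatment of rescaled priors from [MNP21, GN20]. Sieves whose rough part is small in two norms at once appear in [GR22].

## 3. Well-posedness of the IBVP

In this section (D1) and (D2) hold, and constants do not depend on $(f,\nu)\in\mathcal F\times\mathcal M$. We begin with the resolvent bound

$$
\|(z+A_f)^{-1}y\|_{H^2}\lesssim\|y\|_{L^2},\qquad\|(z+A_f)^{-1}y\|_X\lesssim\|y\|_{L^p}\qquad(\operatorname{Re}z\ge0). \tag{3.1}
$$

For $f=0$ this is the classical sectorial estimate for the Dirichlet Laplacian [Lun95, Section 3.1]. For $f\ge0$, semigroup domination gives $|(z+A_f)^{-1}y|\le A_0^{-1}|y|$. Hence (3.1) follows from the identity

$$
(z+A_f)^{-1}y=(z+A_0)^{-1}\big(y-f(z+A_f)^{-1}y\big).
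$$

Put $\omega(\lambda)=\|\hat h(\lambda)\|_{L^p}+|\lambda|^{-1}$. By (D2), $|\lambda|^s\omega(\lambda)$ is square integrable on the line $\operatorname{Re}\lambda=1$.

**Lemma 3.1.** *Problem (2.3) has a unique solution $u=u_{f,\nu}$. It has an extension to $t>0$ whose boundary values do not depend on $(f,\nu)$, and which satisfies*

$$
\phi_\nu(\lambda)\big(\hat u-u_0/\lambda\big)+(-\Delta+f)\hat u=\hat h,\qquad\|\hat u(\lambda)\|_X\lesssim\omega(\lambda)\qquad(\operatorname{Re}\lambda=1). \tag{3.2}
$$

*Moreover, $U_{f,\nu}:=1*u_{f,\nu}$ is bounded in $C([0,T];X)$.*

*Proof.* Choose a smooth function $G$ on $[0,\infty)\times\overline{\mathcal O}$ that vanishes at $t=0$ and for large $t$, with $G=g-u_0$ on $(\partial\mathcal O)_T$. Two integrations by parts give $\|\hat G(\lambda)\|_X\lesssim|\lambda|^{-2}$ for $\operatorname{Re}\lambda\ge1$. Put

$$
H=h+(\Delta-f)(u_0+G)-K_\nu\partial_tG .
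$$

The last term has transform $\phi_\nu\hat G$. So (2.1) gives $\|\hat H\|_{L^p}\lesssim\omega$.

By (2.1) and (3.1), the map $\lambda\mapsto(\phi_\nu(\lambda)+A_f)^{-1}$ is bounded and holomorphic on $\operatorname{Re}\lambda>0$, with values in the operators from $L^2$ to $V$. By the Paley–Wiener theorem, it defines a bounded causal operator

$$
\mathcal R:L^2(e^{-2t}dt;L^2)\to L^2(e^{-2t}dt;V).
$$

The function $u=u_0+G+\mathcal RH$ satisfies (3.2), where the bound follows from (3.1). Dividing the equation in (3.2) by $\lambda$ gives (2.3). Since $\omega(\lambda)/|\lambda|$ is integrable on the line, the inversion integral for $\hat u/\lambda$ converges absolutely in $X$. This proves the assertion about $U_{f,\nu}$.

For uniqueness, let $w\in L^2(0,T;V)$ be the difference of two solutions, extended by zero. Then $y=K_\nu w+1*A_fw$ vanishes on $(0,T)$, and $1*w=\mathcal Ry$. By causality, $w=0$. $\square$

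**Lemma 3.2.** *For $f,f'\in\mathcal F$ and $\nu,\nu'\in\mathcal M$,*

$$
\|u_{f,\nu}-u_{f',\nu'}\|_{L^2(\mathcal O_T)}\lesssim\|f-f'\|_{V^*}+\varrho(\nu,\nu')^{s/2}, \tag{3.3}
$$

$$
\|U_{f,\nu}-U_{f',\nu'}\|_{C([0,T];X)}\lesssim\|f-f'\|_{L^\infty}+\varrho(\nu,\nu')^{s/2}. \tag{3.4}
$$

*Proof.* Let $u$ and $u'$ be the two extended solutions. By (3.2), on the line $\operatorname{Re}\lambda=1$,

$$
\hat u-\hat u'=-(\phi_\nu+A_f)^{-1}\big[(f-f')\hat u'+(\phi_\nu-\phi_{\nu'})(\hat u'-u_0/\lambda)\big].
$$

It suffices to vary one parameter at a time.

Suppose that $\nu=\nu'$. The dual form of the first bound in (3.1) is $\|(z+A_f)^{-1}y\|_{L^2}\lesssim\|y\|_{V^*}$. Together with (1.4), (3.1) and (3.2), it gives

$$
\|\hat u-\hat u'\|_{L^2}\lesssim\omega\,\|f-f'\|_{V^*},\qquad\|\hat u-\hat u'\|_X\lesssim\omega\,\|f-f'\|_{L^\infty}.
$$

Suppose that $f=f'$, and write $\varrho=\varrho(\nu,\nu')$. The identity above and the bound in (3.2) give

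$$
\|\hat u-\hat u'\|_X\lesssim\omega\min\{1,\varrho|\lambda|^2\}\le\varrho^{s/2}|\lambda|^s\omega .
$$

In both cases, Plancherel's theorem gives (3.3), and the inversion integral for $(\hat u-\hat u')/\lambda$ gives (3.4). $\square$

The last result of this section is a maximum principle that is uniform in the memory law.

**Lemma 3.3.** *If $0\le h\in L^\infty(\mathcal O_T)$, then (D3) holds with $\mathcal M_0=\mathcal M$.*

*Proof.* Choose $c_1,c_2>0$ with $c_1\le u_0,g\le c_2$, and let $R_1=\max_{\overline{\mathcal O}}|x_1|$. Define

$$
\underline u=c_1e^{\sqrt{M_0}(x_1-R_1)},\qquad\overline u=c_2+\tfrac12\|h\|_{L^\infty}(R_1^2-x_1^2).
$$

Then $\underline u\le u_0,g\le\overline u$ and $(-\Delta+f)\underline u\le h\le(-\Delta+f)\overline u$. We claim that $\underline u\le u_{f,\nu}\le\overline u$.

The image of $\nu$ under $r\mapsto\max\{r,\epsilon\}$ is within $\varrho$-distance $M_1\epsilon$ of $\nu$. By (3.3), we may therefore assume that $\nu$ is supported in $[\epsilon,1]$. Then $k=k_\nu$ is smooth on $[0,\infty)$, with $k\ge0$ and $k'\le0$. Differentiating (2.3) in time gives

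$$
(k(0)-\Delta+f)u=|k'|*u+k(t)u_0+h .
$$

Since $k(0)=|k'|*1+k(t)$, each of the functions $y=u-\underline u$ and $y=\overline u-u$ satisfies

$$
(k(0)-\Delta+f)y\ge|k'|*y\ \text{ in }\mathcal O_T,\qquad y\ge0\ \text{ on }(\partial\mathcal O)_T .
$$

Test this with $y_-=\max\{-y,0\}$, which belongs to $H_0^1(\mathcal O)$ for a.e. $t$. By Poincaré's inequality,

$$
\|y_-(t)\|_{L^2}\le C\|k'\|_{L^\infty}\int_0^t\|y_-(\tau)\|_{L^2}\,d\tau .
$$

Gronwall's lemma gives $y_-=0$. $\square$

## 4. Estimates on forward and inverse problems

**Proposition 4.1.** *Suppose that (D1) and (D2) hold, and let $\beta$ be as in Assumption 2.4. For $F,F'$ in a bounded subset of $H^\beta(\mathcal O)$ and $\nu,\nu'\in\mathcal M$,*

$$
\|\Phi\circ F-\Phi\circ F'\|_{V^*}\lesssim\|F-F'\|_{V^*}, \tag{4.1}
$$

$$
\|\mathcal G(F,\nu)-\mathcal G(F',\nu')\|_{L^2(\mathcal O_T)}\lesssim\|F-F'\|_{V^*}+\varrho(\nu,\nu')^{s/2}. \tag{4.2}
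$$

*Proof.* The conditions on $\beta$ give $H^\beta\subset X\cap C^1(\overline{\mathcal O})$. We have $\Phi\circ F-\Phi\circ F'=a\,(F-F')$, where $a=\int_0^1\Phi'(F'+\tau(F-F'))\,d\tau$ is bounded in $X$. So (1.4) gives (4.1), and then (3.3) gives (4.2). $\square$

We now turn to the inverse problem, under Assumption 2.2. Fix $(f_0,\nu_0)\in\mathcal F\times\mathcal M_0$ and write

$$
u=u_{f_0,\nu_0},\qquad U=1*u,\qquad P=1*(u-u_0).
$$

Both $U$ and $P$ lie in $C([0,T];X)$, and $U(t,x)\ge c_*t$. For a function $y$ of time with values in $V^*$, and for $\psi\in V$, put $y_\psi(t)=\langle y(t),\psi\rangle$. For $q\in V^*$ define

$$
\mathcal C_q(\psi,\zeta)=(qU)_\psi*P_\zeta-(qU)_\zeta*P_\psi,\qquad[q]=\sup_{\|\psi\|_V,\|\zeta\|_V\le1}\|\mathcal C_q(\psi,\zeta)\|_{L^2(0,T)} .
$$

By (1.4), $[\,\cdot\,]$ is a continuous seminorm on $V^*$. It depends only on the true solution. The next lemma is the quantitative form of (1.2).

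**Lemma 4.2.** *Let $(f,\nu)\in\mathcal F\times\mathcal M$, $q=f-f_0$ and $w=u_{f,\nu}-u$. Then*

$$
(K_\nu-K_{\nu_0})(u-u_0)+qU=\Xi,\qquad\text{where }\ \|\Xi\|_{L^2(0,T;V^*)}\lesssim\|w\|_{L^2(\mathcal O_T)}, \tag{4.3}
$$

*and $[q]\lesssim\|w\|_{L^2(\mathcal O_T)}$. The constants do not depend on $f,\nu,f_0,\nu_0$.*

*Proof.* Subtracting the two equations (2.3) gives the identity in (4.3), with $\Xi=-K_\nu w-1*A_fw$. Since $w(t)\in V$, we have $\langle A_fw,\psi\rangle=\langle w,A_f\psi\rangle$ for $\psi\in V$. This gives the bound on $\Xi$.

Next, the expression

$$
\big((K_\nu-K_{\nu_0})(u-u_0)_\psi\big)*P_\zeta=(K_\nu-K_{\nu_0})\big(1*(u-u_0)_\psi*(u-u_0)_\zeta\big)
$$

is symmetric in $\psi$ and $\zeta$. It therefore cancels when we insert (4.3) into $\mathcal C_q$, which leaves

$$
\mathcal C_q(\psi,\zeta)=\Xi_\psi*P_\zeta-\Xi_\zeta*P_\psi .
$$

Young's inequality completes the proof. $\square$

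For continuous $q$, the condition $[q]=0$ is equivalent to

$$
q(x)\,U(\cdot,x)*P(\cdot,y)=q(y)\,U(\cdot,y)*P(\cdot,x)\quad\text{on }[0,T],\quad\text{for all }x,y\in\overline{\mathcal O}. \tag{4.4}
$$

Indeed, $\mathcal C_q(\psi,\zeta)$ is the integral of the difference of the two sides against $\psi(x)\zeta(y)$, and both sides are continuous. We now show that uniqueness in (4.4) already implies coercivity.

**Lemma 4.3.** *Let $S\subset\overline{\mathcal O}$ be compact, and suppose that $P\not\equiv0$. Suppose also that $q=0$ is the only solution $q\in C(\overline{\mathcal O})$ of (4.4) that vanishes outside $S$. Then there is $C>0$ such that $\|q\|_{V^*}\le C[q]$ for all $q\in L^2(\mathcal O)$ vanishing outside $S$.*

*Proof.* **Step 1: A positive multiplier.** Choose $\zeta\in V$ with $P_\zeta\not\equiv0$, and let $t_0=\inf\operatorname{supp}P_\zeta<T$. Define $\mathcal Ty=y*P_\zeta$ on $L^2(0,T)$. By Titchmarsh's theorem, every element of $\ker\mathcal T$ vanishes on $(0,T-t_0)$. Hence the indicator of $(0,T-t_0)$ lies in $(\ker\mathcal T)^\perp$, which is the closure of the range of $\mathcal T^*$.

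The function $U$ is bounded, and $\int_0^{T-t_0}U(t,x)\,dt\ge c_*(T-t_0)^2/2$. So there is $\chi\in L^2(0,T)$ such that

$$
a(x):=\int_0^TU(t,x)\,(\mathcal T^*\chi)(t)\,dt\ge\frac{c_*(T-t_0)^2}{4}\qquad\text{for all }x\in\overline{\mathcal O}.
$$

Both $a$ and $1/a$ belong to $X$.

**Step 2: An equation of the second kind.** Define

$$
\mathsf Lq=\int_0^T\chi(t)\,\big((qU)_\zeta*P\big)(t)\,dt .
$$

By (1.4), $|(qU)_\zeta(t)|\lesssim\|q\|_{V^*}$. Since $P\in C([0,T];X)$, the operator $\mathsf L:V^*\to X$ is bounded. For every $\psi\in V$,

$$
\int_0^T\chi(t)\,\mathcal C_q(\psi,\zeta)(t)\,dt=\langle aq-\mathsf Lq,\psi\rangle .
$$

Using (1.4) with the multiplier $1/a$, we obtain

$$
\|q-a^{-1}\mathsf Lq\|_{V^*}\le C[q]. \tag{4.5}
$$

**Step 3: Compactness.** If the lemma fails, there are $q_j$ vanishing outside $S$ with $\|q_j\|_{V^*}=1$ and $[q_j]\to0$. The sequence $a^{-1}\mathsf Lq_j$ is bounded in $X$, so a subsequence converges uniformly to some $q\in C(\overline{\mathcal O})$. By (4.5), $q_j\to q$ in $V^*$ along this subsequence. Therefore $\|q\|_{V^*}=1$, $[q]=0$, and $q$ vanishes outside $S$. This contradicts the hypothesis. $\square$

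**Proposition 4.4.** *Suppose that Assumption 2.2 holds, and let $(f_0,\nu_0)\in\mathcal F\times\mathcal M_0$. There is $C>0$ such that*

$$
\|f-f_0\|_{V^*}\le C\,\|u_{f,\nu}-u_{f_0,\nu_0}\|_{L^2(\mathcal O_T)} \tag{4.6}
$$

*in each of the following cases.*

- *(a) For all $f\in\mathcal F$ and $\nu=\nu_0$.*
- *(b) For all $(f,\nu)\in\mathcal F\times\mathcal M$, if (I1) holds.*
- *(c) For all $(f,\nu)\in\mathcal F\times\mathcal M$ with $f=f_0$ outside a fixed compact set $S\subset\mathcal O$, if $g$ is not constant in time.*
- *(d) For all $(f,\nu)\in\mathcal F\times\mathcal M$, if (I3) holds.*

*In (a), (b) and (c), the constant is uniform for $(f_0,\nu_0)$ in compact subsets of $\mathcal F\times\mathcal M_0$.*

*Proof.* **Step 1: The cases $\nu=\nu_0$ and $P\equiv0$.** Here (4.3) reads $qU=\Xi$. Integrate over $(0,T)$ and divide by $\int_0^TU\,dt$. This function is bounded in $X$ and is at least $c_*T^2/2$. So (1.4) gives (4.6), with a uniform constant.

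From now on $P\not\equiv0$, which is automatic in (b) and (c). By Lemmas 4.2 and 4.3, it suffices to show that a continuous solution $q$ of (4.4) is zero. In case (c) we may assume that $q$ vanishes outside $S$. In cases (b) and (d) we take $S=\overline{\mathcal O}$.

**Step 2: Case (c).** We have $q=0$ on $\partial\mathcal O$. Choose $y\in\partial\mathcal O$ such that $g(\cdot,y)$ is not constant, so that $P(\cdot,y)\not\equiv0$. Then (4.4) gives $q(x)\,U(\cdot,x)*P(\cdot,y)=0$ for all $x$. Since $U(t,x)>0$ for $t>0$, Titchmarsh's theorem forces $q(x)=0$.

**Step 3: Case (b).** On $\partial\mathcal O$ write

$$
g(t,x)=u_0(x)\big(1+a_xt+\tfrac12b_xt^2+O(t^3)\big).
$$

For $x,y\in\partial\mathcal O$,

$$
\partial_t^2\big(U(\cdot,x)*P(\cdot,y)\big)=u_0(x)u_0(y)\Big(a_y\frac{t^2}2+(b_y+a_xa_y)\frac{t^3}6+O(t^4)\Big).
$$

Comparing coefficients in (4.4), we find $q(x)a_y=q(y)a_x$ and $q(x)(b_y+a_xa_y)=q(y)(b_x+a_xa_y)$. The first identity turns the second into

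$$
q(x)(b_y-a_y^2)=q(y)(b_x-a_x^2).
$$

Now $a_y=\partial_t\log g(0,y)$ and $b_y-a_y^2=\partial_t^2\log g(0,y)$. If $q(x)\ne0$ at some boundary point, both functions would be multiples of $q|_{\partial\mathcal O}$, contrary to (I1). Hence $q=0$ on $\partial\mathcal O$, and the argument of Step 2 gives $q\equiv0$.

**Step 4: Case (d).** Define

$$
\Psi(z,\cdot)=(z+A_{f_0})^{-1}(h+\Delta u_0-f_0u_0).
$$

The operator $A_{f_0}$ has compact resolvent in $L^p$. So $\Psi$ is meromorphic on $\mathbb C$, with values in $X\subset C(\overline{\mathcal O})$ and a countable set $\Sigma$ of poles. It vanishes on $\partial\mathcal O$. By uniqueness in Lemma 3.1, $U$ and $P$ are restrictions of the functions on $(0,\infty)$ with transforms

$$
\hat U=\lambda^{-2}\big(u_0+\Psi(\phi_{\nu_0}(\lambda))\big),\qquad\hat P=\lambda^{-2}\,\Psi(\phi_{\nu_0}(\lambda)).
$$

We use these to extend $\mathcal C_q(\psi,\zeta)$ to $(0,\infty)$.

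Since $A_{f_0}$ is self-adjoint and positive definite, $\Psi$ is bounded in $L^2$ on the sector $|\arg z|\le3\pi/4$. By (2.1), the transform of $\mathcal C_q(\psi,\zeta)$ is therefore holomorphic and $O(|\lambda|^{-4})$ on $|\arg\lambda|<3\pi/4$. Moving the inversion contour to the rays $1+e^{\pm2\pi i/3}[0,\infty)$ shows that $\mathcal C_q(\psi,\zeta)$ is real analytic on $(0,\infty)$. It vanishes on $(0,T)$, hence everywhere. Taking transforms, we obtain

$$
q(x)\big(u_0(x)+\Psi(z,x)\big)\Psi(z,y)=q(y)\big(u_0(y)+\Psi(z,y)\big)\Psi(z,x) \tag{4.7}
$$

for all $x,y\in\overline{\mathcal O}$ and all $z\in\phi_{\nu_0}((1,\infty))$. This set is a nondegenerate interval, because $\nu_0([0,1))>0$. So (4.7) holds for all $z\notin\Sigma$.

Since $P\not\equiv0$, we can fix $y$ with $\Psi(\cdot,y)\not\equiv0$. Define the meromorphic function $b(z)=q(y)(u_0(y)+\Psi(z,y))/\Psi(z,y)$. Then (4.7) becomes

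$$
q(x)u_0(x)=\big(b(z)-q(x)\big)\Psi(z,x). \tag{4.8}
$$

In particular, $q=0$ on $\partial\mathcal O$. If $b$ is constant, let $z\to+\infty$. Then $\Psi(z)\to0$ in $L^2$, so $q\equiv0$.

If $b$ is not constant, Picard's theorem shows that it takes all but countably many values on $\mathbb C\setminus\Sigma$. If $q\not\equiv0$, the range of $q$ contains a nondegenerate interval. Then $b(z)=q(x)\ne0$ for some $x$ and some $z\notin\Sigma$. This contradicts (4.8), because $u_0>0$. Hence $q\equiv0$.

**Step 5: Uniformity in (b) and (c).** Let $[\,\cdot\,]'$ and $U'$ correspond to a second ground truth. By (1.4) and Lemma 3.1,

$$
\big|[q]-[q]'\big|\lesssim\|U-U'\|_{C([0,T];X)}\|q\|_{V^*}.
$$

By (3.4), the estimate $\|q\|_{V^*}\le C[q]$ therefore persists, with constant $2C$, in a neighborhood of $(f_0,\nu_0)$. A finite covering completes the proof. $\square$

*Proof of Proposition 2.12.* Put $\gamma=\theta_2-\theta_1$ and $\mathcal J=(I-J^\gamma)^{-1}=\sum_{j\ge0}J^{j\gamma}$. Both $\mathcal J-I$ and $J^{\theta_2}$ are convolutions with functions in $L^1(0,T)$. So both are bounded on $W^{1,1}(0,T)$.

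Let $q=\epsilon\eta$ with $0\ne\eta\in C_c^\infty(\mathcal O)$. For small $\epsilon>0$, the series

$$
y(\cdot,x)=\sum_{j\ge0}q(x)^{j+1}\,(\mathcal JJ^{\theta_2})^j\mathcal J1
$$

converges in $W^{1,1}(0,T;C^2(\overline{\mathcal O}))$ and has norm $O(\epsilon)$. With $u=1+J^{\theta_2}y$, it satisfies $y-J^\gamma y=qu$. Define

$$
h:=J^\gamma y-\Delta u+u=y-\Delta u+(1-q)u .
$$

Then $h\in W^{1,1}(0,T;C(\overline{\mathcal O}))$ and $h=1+O(\epsilon)>0$.

We have $u=1$ on $(\partial\mathcal O)_T$, as well as $J^{1-\theta_1}(u-1)=1*J^\gamma y$ and $J^{1-\theta_2}(u-1)=1*y$. So $u$ solves (2.3) both for $(1,\nu_{\theta_1})$ and for $(1-q,\nu_{\theta_2})$. Take $F=\Phi^{-1}\circ(1-q)$. $\square$

## 5. Proof of theorems

We first show that $\mathcal M$, although infinite-dimensional, is small in the metric $\varrho$.

**Lemma 5.1.** *For $0<\epsilon<\frac12$, the set $\mathcal M$ is covered by $\exp(C\log^3(1/\epsilon))$ balls of $\varrho$-radius $\epsilon$. The prior of Example 2.6(c) satisfies (2.5) for all $\nu_0\in\mathcal M$, with a constant that depends only on $M_1$.*

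*Proof.* Fix an integer $m\ge1$. For $1\le j\le m$, let $I_j=(2^{-j},2^{1-j}]$, and let $c_j$ be its midpoint. For $r\in\overline{I_j}$,

$$
e_\xi(r)=e_\xi(c_j)\sum_{l\ge0}\Big(\frac{-i\xi(r-c_j)}{1+i\xi c_j}\Big)^l .
$$

The ratio of this series has modulus at most $|r-c_j|/c_j\le1/3$. So, uniformly in $\xi$, $e_\xi$ is within $\frac32\,3^{-m}$ of a polynomial of degree less than $m$ on $\overline{I_j}$.

Let $\nu\in\mathcal M$. By Carathéodory's theorem, there is a nonnegative measure with at most $m$ atoms in $\overline{I_j}$ that has the same moments of orders $0,\dots,m-1$ as $\nu|_{I_j}$. Replace each $\nu|_{I_j}$ by such a measure, and move the mass of $[0,2^{-m}]$ to $0$. This gives $\nu'\in\mathcal M$ with $\ell=m^2+1$ atoms, some possibly of zero weight, and

$$
\varrho(\nu,\nu')\le M_1(3\cdot3^{-m}+2^{-m})\le4M_12^{-m}.
$$

Choose $m\simeq\log(1/\epsilon)$ so that this is at most $\epsilon/2$.

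Consider two elements of $\mathcal M$ with $\ell$ atoms, with weights $w_j,w_j'$ and locations $r_j,r_j'$. By (2.2), their distance is at most

$$
\sum_j|w_j-w_j'|+M_1\max_j|r_j-r_j'| . \tag{5.1}
$$

Discretizing the weights and locations gives an $\epsilon$-net of $\mathcal M$ with at most $(C\ell/\epsilon)^{2\ell}$ elements. This proves the first claim.

For the second claim, let $(w',r')$ describe the measure $\nu'$ constructed from $\nu_0$, and put $\eta=\epsilon/(6M_1)$. Let $\mathsf S$ be the simplex of weights. Given $\ell$ atoms, the event

$$
\{w\in(1-\eta)w'+\eta\,\mathsf S\}\cap\{\max_j|r_j-r_j'|\le\eta\}
$$

has probability at least $\eta^{2\ell}$. On this event, (5.1) is at most $3M_1\eta=\epsilon/2$. So the $\epsilon$-ball around $\nu_0$ has prior mass at least $(\eta^2/2)^\ell$. $\square$

From now on we write $n=N\delta_N^2=N^{d/(2\alpha+2\kappa+d)}$. Since $\kappa\le2$,

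$$
\delta_N\ge n^{-(\alpha+2)/d},\qquad\varepsilon_N\ge n^{-\alpha/d}. \tag{5.2}
$$

Note that $\Pi_N^F$ is the law of $n^{-1/2}F'$. Let $\mathcal H_1$ be the closed unit ball of $\mathcal H$, which is compact in $H^\beta$. Define

$$
E_N=\{F:\|F\|_{V^*}\le\delta_N,\ \|F\|_{L^2}\le\varepsilon_N,\ \|F\|_{H^\beta}\le1\},\qquad\mathcal S_N=E_N+M\mathcal H_1 .
$$

The $L^2$ constraint in $E_N$ will let us interpolate with $H^\alpha$, although prior draws need not have that much smoothness.

**Lemma 5.2.** *There is $C_0>0$ such that, for $M\ge\sqrt{2C_0}$ and all large $N$:*

- *(a) $\Pi_N^F(F_0+E_N)\ge\exp\big(-(C_0+\frac12\|F_0\|_{\mathcal H}^2)\,n\big)$ for all $F_0\in\mathcal H$;*
- *(b) $\Pi_N^F(\mathcal S_N^c)\le\exp\big(-\frac12(M-\sqrt{2C_0})^2n\big)$;*
- *(c) $\mathcal S_N$ is covered by $e^{C_Mn}$ balls of $V^*$-radius $2\delta_N$ with centers in $M\mathcal H_1$.*

*Proof.* The unit ball of $H^\gamma(\mathcal O)$ has $L^2$ metric entropy $O(\epsilon^{-d/\gamma})$ [BS67]. Also, $A_0^{-1}:H^\alpha\to H^{\alpha+2}$ is bounded. So $\mathcal H_1$ has entropy $O(\epsilon^{-d/\gamma})$, with $\gamma=\alpha$ in the $L^2$ norm and $\gamma=\alpha+2$ in the $V^*$ norm. Together with (5.2), this proves (c).

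By [LL99, Theorem 1.2], an entropy bound $O(\epsilon^{-a})$ for $\mathcal H_1$ with $a<2$ implies

$$
-\log\Pi'(\|F'\|\le\epsilon)\lesssim\epsilon^{-2a/(2-a)}
$$

in the same norm. For $a=d/\gamma$ and $\epsilon=n^{1/2-\gamma/d}$, the right side equals $n$. By (5.2), each of the first two constraints in $E_N$ therefore has $\Pi_N^F$-probability at least $e^{-Cn}$. The third has probability tending to one.

The Gaussian correlation inequality [Roy14] states that the centered Gaussian measure of an intersection of closed symmetric convex sets is at least the product of their measures. Hence $\Pi_N^F(E_N)\ge e^{-C_0n}$.

Since $E_N$ is symmetric, the Cameron–Martin theorem gives $\Pi_N^F(F_0+E_N)\ge e^{-n\|F_0\|_{\mathcal H}^2/2}\,\Pi_N^F(E_N)$; see [GN21, Corollary 2.6.18]. This proves (a).

Let $\mathsf G$ be the standard normal distribution function. Borell's inequality [Bor75] gives

$$
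\Pi_N^F(E_N+M\mathcal H_1)\ge\mathsf G\big(\mathsf G^{-1}(e^{-C_0n})+M\sqrt n\big).
$$

Since $\mathsf G^{-1}(e^{-C_0n})\ge-\sqrt{2C_0n}$, this proves (b). $\square$

**Lemma 5.3.** *Suppose that Assumptions 2.2, 2.4 and 2.5 hold and that $\|F_0\|_{\mathcal H}\le R$. For every $D>0$ there are $M,L_1>0$ such that the set*

$$
\mathcal A_N=\big\{(F,\nu)\in\mathcal S_N\times\mathcal M_0:\ \|\mathcal G(F,\nu)-\mathcal G(F_0,\nu_0)\|_{L^2(\mathcal O_T)}\le L_1\delta_N\big\}
$$

*satisfies $\mathbb P_0^N\big(\Pi_N(\mathcal A_N^c\,|\,D_N)>e^{-Dn}\big)\to0$. The constants and the convergence depend on the ground truth only through $R$ and $C_\Lambda$.*

*Proof.* Write $w=\mathcal G(F,\nu)-\mathcal G(F_0,\nu_0)$. By (D3), $|w|\le c^*$.

**Step 1: The denominator.** Let

$$
\mathcal B_N=(F_0+E_N)\times\{\nu\in\mathcal M_0:\varrho(\nu,\nu_0)\le\delta_N^{2/s}\}.
$$

Since $\log^3N=o(n)$, Lemma 5.2(a) and (2.5) give $\Pi_N(\mathcal B_N)\ge e^{-Cn}$. By (4.2), $\|w\|_{L^2}\lesssim\delta_N$ on $\mathcal B_N$.

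Under $\mathbb P_0^N$,

$$
\ell_N(F,\nu)-\ell_N(F_0,\nu_0)=\sum_{i=1}^N\Big(\frac{W_i\,w(Z_i)}{\sigma}-\frac{w(Z_i)^2}{2\sigma^2}\Big).
$$

Average each summand over the prior conditioned on $\mathcal B_N$. The averages are i.i.d., with mean at least $-C\delta_N^2$ and second moment at most $C\delta_N^2$. By the inequalities of Jensen and Chebyshev, there is $C_1$, independent of $D$, such that the event

$$
\Omega_N=\Big\{\int e^{\ell_N(F,\nu)-\ell_N(F_0,\nu_0)}\,d\Pi_N\ge e^{-C_1n}\Big\} \tag{5.3}
$$

has probability at least $1-C/n$.

**Step 2: Tests.** For one observation, the squared Hellinger distance between the laws with regression functions $u$ and $u'$ is

$$
2\,\mathbb E\Big(1-\exp\big(-(u-u')^2(Z_1)/(8\sigma^2)\big)\Big).
$$

It is at most a constant times $\|u-u'\|_{L^2}^2$. It is comparable to this quantity when $|u-u'|\le c^*$. By (4.2), Lemma 5.1 and Lemma 5.2(c), the laws indexed by $\mathcal S_N\times\mathcal M_0$ are covered by $e^{C_M'n}$ Hellinger balls of radius $C_M'\delta_N$.

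We use the following consequence of [GGV00, Theorem 7.1]. If a class of laws is covered by $\mathcal N$ Hellinger balls of radius $\epsilon/10$, and $N\epsilon^2\ge1$, then there is a test with type I error at most $C\mathcal Ne^{-cN\epsilon^2}$. Its type II error is at most $e^{-cN\epsilon^2}$ at every member of the class at distance more than $\epsilon$ from the truth. The constants $c$ and $C$ are universal.

Take $\epsilon$ to be a small fixed multiple of $L_1\delta_N$. For $L_1$ large in terms of $M$, we obtain tests $\varphi_N$ such that

$$
\mathbb E_0^N\varphi_N\le e^{-n},\qquad\sup_{(\mathcal S_N\times\mathcal M_0)\setminus\mathcal A_N}\mathbb E^N_{F,\nu}(1-\varphi_N)\le e^{-c'L_1^2n}.
$$

**Step 3: Conclusion.** By (5.3) and Fubini's theorem,

$$
\mathbb E_0^N\big[\mathbb 1_{\Omega_N}(1-\varphi_N)\,\Pi_N(\mathcal A_N^c\,|\,D_N)\big]\le e^{C_1n}\big(\Pi_N^F(\mathcal S_N^c)+e^{-c'L_1^2n}\big).
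$$

Using Lemma 5.2(b), choose first $M$ and then $L_1$ so that the right side is at most $2e^{-(D+1)n}$. Markov's inequality completes the proof. $\square$

*Proof of Theorem 2.8.* Under (I0), $\nu=\nu_0$ almost surely. Under (I2), $F$ almost surely vanishes outside $S$, because the support of $\Pi'$ is the closure of $\mathcal H$. So in each of the four cases, (4.6) holds with $f=\Phi\circ F$ for $\Pi_N$-almost every $(F,\nu)$.

Take such a pair in $\mathcal A_N$. Write $F=F_1+F_2$ with $F_1\in E_N$ and $\|F_2\|_{\mathcal H}\le M$. By (4.1) and (4.6),

$$
\|\Phi\circ F_2-f_0\|_{V^*}\le\|\Phi\circ F_2-\Phi\circ F\|_{V^*}+\|\Phi\circ F-f_0\|_{V^*}\lesssim\delta_N .
$$

Since $\alpha>d/2$, composition with $\Phi$ preserves bounded subsets of $H^\alpha(\mathcal O)$ [RS96, Section 5.3]. Hence $\|\Phi\circ F_2-f_0\|_{H^\alpha}\lesssim1$, and (1.3) gives $\|\Phi\circ F_2-f_0\|_{L^2}\lesssim\varepsilon_N$. Also,

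$$
\|\Phi\circ F-\Phi\circ F_2\|_{L^2}\le\|\Phi'\|_{L^\infty}\|F_1\|_{L^2}\lesssim\varepsilon_N .
$$

Therefore, for some $L$,

$$
\|\Phi\circ F-f_0\|_{L^2}\le L\varepsilon_N\qquad\text{for }\Pi_N\text{-almost every }(F,\nu)\in\mathcal A_N. \tag{5.4}
$$

The theorem now follows from Lemma 5.3.

For the uniform statement, note that $\{\Phi\circ F_0:\|F_0\|_{\mathcal H}\le R\}\times\mathcal M_0$ is compact. So the constant in (4.6) is uniform under (I0), (I1) and (I2). All other constants depend on the ground truth only through $R$ and $C_\Lambda$. $\square$

*Proof of Theorem 2.10.* Apply Lemma 5.3 with $D=C_1+4$, where $C_1$ is the constant in (5.3). The elements of $\mathcal S_N$ are uniformly bounded, and $\Phi'>0$. So (5.4) gives $\|F-F_0\|_{L^2}\lesssim\varepsilon_N$ almost everywhere on $\mathcal A_N$.

By (5.3), Fubini's theorem and the finiteness of Gaussian moments,

$$
\mathbb E_0^N\Big[\mathbb 1_{\Omega_N}\,\mathbb E^{\Pi_N}\big(\|F-F_0\|_{L^2}^2\,\big|\,D_N\big)\Big]\le e^{C_1n}\int\|F-F_0\|_{L^2}^2\,d\Pi_N^F\lesssim e^{C_1n}.
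$$

Hence, with probability tending to one, this posterior second moment is at most $e^{(C_1+2)n}$ and $\Pi_N(\mathcal A_N^c\,|\,D_N)\le e^{-(C_1+4)n}$. On that event, the inequalities of Jensen and Cauchy–Schwarz give

$$
\|\overline F_N-F_0\|_{L^2}\le C\varepsilon_N+e^{-n}\lesssim\varepsilon_N .
$$

The bound for $\Phi\circ\overline F_N$ follows because $\Phi$ is Lipschitz. $\square$

*Proof of Theorem 2.11.* Choose $\zeta\in V$ such that $y=(u_{f_0,\nu_0}-u_0)_\zeta$ is nonzero in $L^2(0,T)$. Put $j_\nu=K_\nu1$. Test (4.3) with $\zeta$, use (4.6), and integrate in time. This gives

$$
\|(j_\nu-j_{\nu_0})*y\|_{L^2(0,T)}\lesssim\delta_N\qquad\text{almost everywhere on }\mathcal A_N. \tag{5.5}
$$

The transform of $j_\nu$ is $\phi_\nu/\lambda^2$. By (2.1), Plancherel's theorem and dominated convergence, the left side of (5.5) is a continuous function of $\nu\in\mathcal M$.

Suppose that it vanishes at some $\nu$. By Titchmarsh's theorem, $j_\nu=j_{\nu_0}$ on an interval. Both functions are real analytic on $(0,\infty)$, so $\phi_\nu=\phi_{\nu_0}$ and $\nu=\nu_0$. By compactness, the left side of (5.5) is thus bounded away from zero on $\{\varrho(\nu,\nu_0)\ge\epsilon\}$. Lemma 5.3 now gives the first claim.

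For fractional laws, $j_{\nu_\theta}(t)=t^{1-\theta}/\Gamma(2-\theta)$. This formula defines a $C^1$ curve $\theta\mapsto j_{\nu_\theta}*y$ from $[0,1]$ to $L^2(0,T)$. By Titchmarsh's theorem, the curve is injective and its derivative at $\theta_0$ is nonzero. Hence

$$
|\theta-\theta_0|\lesssim\|(j_{\nu_\theta}-j_{\nu_{\theta_0}})*y\|_{L^2(0,T)},
$$

and (5.5) gives the second claim. $\square$

*Proof of Theorem 2.13.* Let $\rho=N^{-1/(2\alpha+4+d)}$, and fix a nonzero $\eta\in C_c^\infty((0,1)^d)$. Choose $\ell\simeq\rho^{-d}$ disjoint cubes $x_j+\rho(0,1)^d$ in $B$. For $b\in\{0,1\}^\ell$ and a small $\gamma>0$, put

$$
F_b(x)=\gamma\rho^{\alpha}\sum_{j=1}^\ell b_j\,(\Delta\eta)\Big(\frac{x-x_j}\rho\Big).
$$

For integers $m\ge0$ we have $\|F_b\|_{H^m}+\|F_b\|_{C^m}\lesssim\gamma\rho^{\alpha-m}$. By interpolation, $F_b\in\Theta$ when $\gamma$ is small.

Each $F_b$ is the Laplacian of a compactly supported function of $L^2$ norm $O(\gamma\rho^{\alpha+2})$. So $\|F_b\|_{V^*}\lesssim\gamma\rho^{\alpha+2}$, and (4.2) gives

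$$
\mathrm{KL}\big(\mathbb P^N_{F_b,\nu_0},\mathbb P^N_{0,\nu_0}\big)=\frac{N\,\|\mathcal G(F_b,\nu_0)-\mathcal G(0,\nu_0)\|^2_{L^2(\mathcal O_T)}}{2\sigma^2T|\mathcal O|}\lesssim\gamma^2N\rho^{2\alpha+4}\simeq\gamma^2\ell .
$$

By the Varshamov–Gilbert bound, there are vectors $b^0=0,b^1,\dots,b^{Q}$, with $Q\ge2^{\ell/8}$, whose pairwise Hamming distances are at least $\ell/8$. For distinct $b,b'$ among them,

$$
\|\Phi\circ F_b-\Phi\circ F_{b'}\|_{L^2}\gtrsim\|F_b-F_{b'}\|_{L^2}\gtrsim\gamma\rho^\alpha .
$$

Fix $\gamma$ so small that all the divergences are at most $\frac1{10}\log Q$. By [Tsy09, Theorem 2.5], under one of these hypotheses any estimator errs by at least half the separation with probability at least

$$
\frac{\sqrt Q}{1+\sqrt Q}\Big(\frac45-\frac1{\sqrt{5\log Q}}\Big).
$$

This exceeds $\frac12$ for large $N$. $\square$

## 6. Conclusions

For a bounded positive solution and $\alpha>\max\{d+1,5/2\}$, the minimax $L^2$ rate for the potential in the subdiffusion equation is $N^{-\alpha/(2\alpha+4+d)}$, and rescaled Gaussian priors attain it. This closes the gap left in [KW25]. Under Assumption 2.7, the posterior keeps this rate when the memory kernel is an unknown completely monotone function. There are two reasons. The cross relation removes the kernel from the stability estimate, and the class of kernels has only polylogarithmic entropy.

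Some limitations remain. The prior is tuned to $\alpha$. For an unknown law, the stability constant comes from a compactness argument and is not explicit. Under (I3) we have proved the rate only for each fixed ground truth. We do not claim that the rate $\delta_N$ for the order is optimal, and a Bernstein–von Mises theorem for the order, or for functionals of the kernel, remains to be proved.
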